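# Identifying the Weights of a Neural Network When the Activation Function Is Unknown

Claude

*Autonomous unpublished manuscript*

Statistical theory for neural networks usually takes the activation function as given. This article asks whether the weights of a network with one hidden layer can be recovered when the activation function is known only to be a symmetric sigmoid. We assume that the true activation function satisfies the usual linear independence condition, and we consider "separated" networks, which include all networks whose parallel neurons have distinct centers and widths. Within this class, the regression function and the signs of the output weights determine the number of neurons and their weights, up to two common scale factors. No parameter values are excepted. The signs cannot be omitted: for every symmetric sigmoid, some one-input network with 3m neurons has 2^(m−1) inequivalent representations of that size. For one input, a monotone activation function, a compact parameter set with known size and signs, and a second independence condition, we construct confidence intervals of length O_p(n^(−1/2)) for the normalized weights. The results also apply to location-scale mixtures of an unknown symmetric distribution.

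KEY WORDS: Identifiability; Location-scale mixture; Ore condition; Semiparametric regression; Symmetric sigmoidal function.

## 1. INTRODUCTION

Call a bounded measurable function $f$ *symmetric sigmoidal* if

$$f(-\infty)=0,\qquad f(\infty)=1,\qquad f(z)+f(-z)=1. \tag{1}$$

A network with activation function $f$ and $k\ge1$ hidden neurons maps an input $\mathbf x\in\mathbb R^d$ to

$$g_{\theta,f}(\mathbf x)=\alpha_0+\sum_{i=1}^k\alpha_i f(\beta_i^t\mathbf x+\beta_{i0}), \tag{2}$$

where $\theta$ collects the weights. The response is modeled as

$$Y=g_{\theta,f}(\mathbf x)+\varepsilon. \tag{3}$$

Permuting the neurons does not change (2). Neither does reversing the signs of the weights of a neuron, after an adjustment of $\alpha_0$. Sussmann (1992) for the hyperbolic tangent, and Hwang and Ding (1997) for a class of functions satisfying (1), proved that these $2^kk!$ transformations account for all the ambiguity of an irreducible network. Hwang and Ding built prediction intervals on this fact. Albertini, Sontag, and Maillot (1993) and Vlačić and Bölcskei (2021) treated other activation functions and, in the latter case, deep networks. In this work the networks being compared share one known $f$.

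In applications, however, $f$ is chosen for convenience. If a slightly different sigmoid can produce the same regression function from different weights, then the fitted weights describe our choice as much as the data. We therefore treat $f$ as a nuisance parameter, restricted only by (1). The symmetry in (1) is essential. Without it, any increasing network with one input could be rewritten as a single neuron.

The difficulty lies with neurons whose vectors $\beta_i$ are parallel, as they always are when $d=1$. Ridge functions in different directions can be separated by differentiation (Diaconis and Shahshahani 1984). The closest results that we know for parallel neurons concern mixtures $\sum_i\alpha_if(x-c_i)$ of an unknown symmetric distribution, in which all components have the same width. Bordes, Mottelet, and Vandekerkhove (2006) treated two components. Hunter, Wang, and Hettmansperger (2007) determined the identifiable parameters for two and three components, and Butucea and Vandekerkhove (2014) gave root-$n$ estimators; see Xiang, Yao, and Yang (2019) for a review.

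Hunter et al. eliminated $f$ by convolving the mixture with the reflected mixing distribution. This works because translations commute, and it fails when the widths differ. We replace commutativity by the existence of common left multiples in the group ring of the affine group. The method applies to any number of neurons and to output weights of either sign, and it needs no moment conditions.

In Section 2 we divide the separated networks according to the signs of their output weights and prove identifiability at every point of each class. We also show that exponentially many classes can contain the same regression function. In Section 3 we construct confidence intervals and prediction intervals for one input. Section 4 gives a numerical example. Proofs are in the Appendix.

## 2. IDENTIFICATION OF THE WEIGHTS

Equality and linear independence of functions are understood almost everywhere. We impose the following condition on the true activation function only.

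**Condition A.** The constant 1 and the functions $f(bz+b_0)$, $b>0$, $b_0\in\mathbb R$, are linearly independent.

This is the standard condition for identifiability when $f$ is known. The logistic, normal, and Cauchy distribution functions satisfy it (Section A.7).

Group the neurons into *blocks* with parallel $\beta_i\neq0$, and fix a unit vector $\mathbf e$ for each direction. After sign reversals, a neuron in that block has the form

$$\alpha_i f\{(\mathbf e^t\mathbf x-c_i)/s_i\},\qquad s_i>0.$$

We call $c_i$ its *center* and $s_i$ its *width*. When $d=1$ there is one block.

**Definition 2.1.** A network is *separated* if all $\alpha_i$ and $\beta_i$, $i\geq1$, are nonzero and each block has the following properties:

(a) one neuron, numbered 1, is strictly wider than the others;

(b) $c_i\ne c_1$ for $i\ne1$;

(c) the pairs $(s_i,|c_i-c_1|)$ are distinct.

Number the neurons of a block by decreasing width, breaking ties by increasing $|c_i-c_1|$. The *sign word* of the block is the sequence of signs of $\alpha_2/\alpha_1,\alpha_3/\alpha_1,\ldots$.

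Two networks are *equivalent* if they have the same number of neurons and, after permutations and sign reversals,

$$\tilde\alpha_i=\rho\alpha_i,\qquad(\tilde\beta_i,\tilde\beta_{i0})=\lambda^{-1}(\beta_i,\beta_{i0}),\qquad i=1,\ldots,k,$$

for some $\rho\ne0$ and $\lambda>0$. Thus they have the same directions, centers, ratios of widths, and ratios of output weights.

**Theorem 2.2.** Let $f$ and $\tilde f$ be symmetric sigmoidal, and let $f$ satisfy Condition A. Suppose that $\theta$ and $\tilde\theta$ are separated, possibly with different numbers of neurons, and that $g_{\theta,f}=g_{\tilde\theta,\tilde f}$ on $\mathbb R^d$.

(a) The function $\tilde f$ also satisfies Condition A, and the two networks have the same block directions.

(b) If in each block one of the two sign words is an initial segment of the other (equality included), then $\theta$ and $\tilde\theta$ are equivalent.

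**Corollary 2.3.** Let $d=1$ and $g=g_{\theta,f}$, where $\theta$ is separated and $f$ is symmetric sigmoidal and satisfies Condition A.

(a) Suppose that $g=\sum_i\alpha_if\{(x-c_i)/s_i\}$ is a mixture of distributions, so that $\alpha_i>0$ and $\sum_i\alpha_i=1$. Then every representation of $g$ as a separated mixture of a symmetric distribution has the same number of components, the same proportions and centers, and the same ratios of widths.

(b) If $k_1,k_2,\ldots$ are the numbers of neurons in pairwise inequivalent separated representations of $g$, with any symmetric sigmoidal activation functions, then $\sum_j2^{-(k_j-1)}\le1$. In particular, at most $2^{k-1}$ of them have $k$ or fewer neurons.

Part (a) holds because all the sign words consist of plus signs. In part (b), Theorem 2.2 applies to any two of the representations. Hence no sign word is an initial segment of another, and the assertion is Kraft's inequality.

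One might expect that a better argument would remove the hypothesis on signs. In fact exponential growth does occur, whatever the true activation function.

**Theorem 2.4.** Let $d=1$, let $f$ be any symmetric sigmoidal function, and let $m\ge1$ and $\delta>0$. There are $2^{m-1}$ pairwise inequivalent separated networks with $3m$ neurons, each with its own symmetric sigmoidal activation function, that have the same regression function. One of the activation functions is $f$, and all are uniformly within $\delta$ of $f$.

If $f$ is logistic and $r\geq1$ is given, they can all be taken strictly increasing and $r$ times continuously differentiable, with their first $r$ derivatives uniformly within $\delta$ of those of $f$.

For each $f$ satisfying Condition A, the largest possible number of inequivalent separated representations with at most $k$ neurons therefore lies between $2^{\lfloor k/3\rfloor-1}$ and $2^{k-1}$. We have not determined the exact rate of growth.

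The widths in the proof of Theorem 2.4 form a geometric progression. Some multiplicative relation among them is unavoidable.

**Proposition 2.5.** Let $d=1$, and let $f$ be symmetric sigmoidal and satisfy Condition A. Suppose that $\theta$ has $k\ge2$ neurons with $\alpha_i\beta_i\neq0$, that its centers are not all equal, and that the products $s_{i_1}\cdots s_{i_k}$, $i_1\le\cdots\le i_k$, are distinct. Then every network with at most $k$ neurons and a symmetric sigmoidal activation function that represents $g_{\theta,f}$ is equivalent to $\theta$.

We close this section with three remarks on Theorem 2.2.

First, no clause of Definition 2.1 can simply be deleted. Consider two neurons of equal width and weight, or two neurons with the same center, or a wide neuron flanked by two equally weighted mirror images. With positive output weights, each of these networks is a multiple of a shifted symmetric sigmoid, and hence is also a single neuron.

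Second, Condition A cannot be deleted. Let $f_*$ be the uniform distribution function on $[-\frac12,\frac12]$. Integrating the identity $1_{[0,3]}+1_{[1,5]}=1_{[0,5]}+1_{[1,3]}$ gives two inequivalent separated networks with activation function $f_*$ and positive output weights.

Third, the weights can be identifiable when the activation function is not. The separated network with $(\alpha_i,c_i,s_i)$ equal to $(3,\frac32,3)$, $(-2,1,2)$, and $(-1,\frac52,1)$ is constant when its activation function is $f_*$. Replacing any $f$ by $(f+f_*)/2$ and doubling the output weights therefore leaves its regression function unchanged. So the factor $\rho$ is needed.

## 3. CONFIDENCE INTERVALS AND PREDICTION INTERVALS

In this section $d=1$, and the number of neurons and the sign word are known. We absorb the two scale factors into the activation function and write

$$g(x)=a+\sum_{i=1}^k\alpha_i\,u\{(x-c_i)/s_i\},\qquad\alpha_1=s_1=1, \tag{4}$$

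where $u$ is odd. The parameter of interest is

$$\vartheta=(\alpha_2,\ldots,\alpha_k,\;c_1,\ldots,c_k,\;s_2,\ldots,s_k).$$

Let $\Theta$ be a compact set of such vectors, each describing a separated network in which neuron 1 is widest. We require that they all have the same sign word and that no two differ only in the order of the neurons. For example, any compact set on which $\alpha_i>0$, $1>s_2>\cdots>s_k>0$, and $c_i\ne c_1$ for $i\neq1$ will do.

Fix $M>0$. Let $\mathcal G$ consist of the triples $(a,\vartheta,u)$ with $|a|\le M$, $\vartheta\in\Theta$, and $u$ odd, monotone, and bounded by $M$. We refer to a triple by its function $g$ in (4). The true triple $g_0=(a_0,\vartheta_0,u_0)$ is assumed to lie in $\mathcal G$, with $u_0$ a nonzero multiple of $f-\frac12$, where $f$ is symmetric sigmoidal and satisfies the following condition.

**Condition B.** The function $f$ is continuously differentiable. The constant 1 and the functions $f(bz+b_0)$, $f'(bz+b_0)$, and $zf'(bz+b_0)$, $b>0$, $b_0\in\mathbb R$, are linearly independent.

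For known $f$, this is the condition that makes the information matrix of an irreducible network nonsingular (see Fukumizu 1996; Hwang and Ding 1997). It too holds for the logistic, normal, and Cauchy distribution functions. The other members of $\mathcal G$ need not even be continuous.

Put $\|G\|_T=\sup_{|t|\le T}|\int_0^tG(x)\,dx|$.

**Theorem 3.1.** Under the foregoing assumptions there are finite constants $T$ and $C$, depending on $g_0$ and $\mathcal G$, such that

$$|\vartheta-\vartheta_0|\le C\|g-g_0\|_T\qquad\text{for all }g=(a,\vartheta,u)\in\mathcal G.$$

Thus a bounded range of inputs determines the weights. Moreover, the right side involves only integrals of $g$, which can be estimated at rate $n^{-1/2}$ without smoothing.

Let $Y_i=g_0(x_i)+\varepsilon_i$, $1\le i\le n+1$, where the pairs $(x_i,\varepsilon_i)$ are iid and $\varepsilon_i$ is independent of $x_i$, with mean 0 and variance $\sigma^2\in(0,\infty)$. The first $n$ responses are observed. Define

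$$K_n(g)=\sup_t\Big|\frac1n\sum_{i=1}^n\{Y_i-g(x_i)\}1(x_i\le t)\Big|.$$

Let $\hat g=(\hat a,\hat\vartheta,\hat u)$ be an estimator that minimizes $K_n$ over $\mathcal G$ to within $1/n$. Let $\hat\sigma^2$ be consistent for $\sigma^2$. Half the mean squared difference of responses at neighboring inputs is one choice, because $g_0$ has bounded variation. Let $w_\gamma$ be the upper $\gamma$ quantile of the maximum absolute value of standard Brownian motion on $[0,1]$, and set

$$\mathcal C_n=\{g\in\mathcal G:K_n(g)\le\hat\sigma w_\gamma/\sqrt n\}.$$

Regions defined by sums of residuals are familiar in nonparametric regression (Davies and Kovac 2001). Theorem 3.1 shows that this one is narrow in the directions of the weights.

**Theorem 3.2.** Assume the conditions of Theorem 3.1. Suppose that $x_i$ has a density that is positive and continuously differentiable on $[-T,T]$.

(a) $P(g_0\in\mathcal C_n)\to1-\gamma$.

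(b) Both $|\hat\vartheta-\vartheta_0|$ and $\sup_{\mathcal C_n}|\vartheta-\vartheta_0|$ are $O_p(n^{-1/2})$, with $\sup\emptyset=0$. Hence the ranges of the coordinates of $\vartheta$ over $\mathcal C_n$ give simultaneous confidence intervals with asymptotic coverage at least $1-\gamma$ and length $O_p(n^{-1/2})$.

(c) If the errors are normal, then $\hat g(x_{n+1})\pm z_{\gamma/2}\hat\sigma$ covers $Y_{n+1}$ with probability tending to $1-\gamma$, where $z_{\gamma/2}$ is the upper $\gamma/2$ normal quantile.

The rate in (b) is the same as when $f$ is known. It holds at each $g_0$, including the three-neuron network at the end of Section 2. We do not claim uniformity in $g_0$.

Theorem 3.1 applies equally to mixtures. Suppose that $g_0$ is a distribution function and $F_n$ is the empirical distribution function of a sample from it. The set of $g\in\mathcal G$ with $\sup|g-F_n|\le\{\log(2/\gamma)/(2n)\}^{1/2}$ contains $g_0$ with probability at least $1-\gamma$ (Massart 1990). Because $\|G\|_T\le T\sup|G|$, it yields intervals of length $O_p(n^{-1/2})$ for the coordinates of $\vartheta$.

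## 4. A NUMERICAL EXAMPLE

Table 1 shows the two networks given by Theorem 2.4 for $m=2$. Here $q=\{(\sqrt5-1)/2\}^{1/2}$, the widths are $q^{i-1}$, and $0<\kappa<\frac14$.

*Table 1. Two Networks With the Same Regression Function*

| Neuron | Width | Center, I | Relative weight, I | Center, II | Relative weight, II |
|---|---|---|---|---|---|
| 1 | 1.000 | 0 | $1$ | 0 | $1$ |
| 2 | .786 | −.786 | $\kappa$ | .786 | $-\kappa$ |
| 3 | .618 | −1.404 | $\kappa^2$ | .168 | $\kappa^2$ |
| 4 | .486 | −1.890 | $\kappa^3$ | .654 | $-\kappa^3$ |
| 5 | .382 | 2.272 | $-\kappa^4$ | −.272 | $-\kappa^4$ |
| 6 | .300 | 1.000 | $-\kappa^5$ | 1.000 | $\kappa^5$ |

Give network I the logistic activation function $f$. Then network II reproduces it exactly, using an activation function proportional to

$$f(z)+\kappa\,[f\{(z-q)/q\}+f\{(z+q)/q\}]+O(\kappa^2),$$

which is strictly increasing for small $\kappa$. No amount of data can distinguish the two networks, although four of their six centers differ. At the first neuron where they disagree, the center is reflected about that of the widest neuron and the output weight changes sign. The proof of Theorem 2.2 shows that a first disagreement must always take this form.

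## APPENDIX: PROOFS

### A.1 Three Lemmas

Write $[c,s]$ for the map $x\mapsto c+sx$, $s>0$, so that $[c,s][c',s']=[c+sc',ss']$. Let $\mathcal R$ be the ring of finite formal sums $E=\sum a(c,s)[c,s]$ with real coefficients. It acts on distributions (generalized functions) on $\mathbb R$ by

$$\langle[c,s]\mu,\psi\rangle=\langle\mu,\psi(c+s\,\cdot)\rangle.$$

Derivatives are taken in the sense of distributions. The derivative of $\sum_i\alpha_if\{(x-c_i)/s_i\}$ is then $Af'$, where $A=\sum_i\alpha_i[c_i,s_i]$. Condition A says that $Ef'=0$ only if $E=0$.

The rule $\overline{[c,s]}=[-c,s]$ defines an automorphism of $\mathcal R$. If $\bar\mu$ denotes the reflection of $\mu$ about 0, then $\overline{E\mu}=\bar E\bar\mu$. By (1), $f'$ is even.

The *layer* of $E$ at width $s$ is the function $a(\cdot,s)$, which we also encode as $e(t)=\sum_ca(c,s)e^{ict}$. The *top layer* is the nonzero layer of largest width.

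**Lemma A.1.** The ring $\mathcal R$ has no zero divisors. For nonzero $E,F\in\mathcal R$ there are nonzero $U,V\in\mathcal R$ with $UE=VF$.

*Proof.* If $E$ and $F$ have top layers $e_E$ and $e_F$ at widths $s$ and $s'$, then

$$EF\text{ has top layer }e_E(t)\,e_F(st)\text{ at width }ss'. \tag{A.1}$$

Indeed, this product of nonzero analytic functions is nonzero.

The second assertion is the Ore condition, and the argument is due to Tamari (1957). The affine group is solvable and hence amenable as a discrete group. By Følner's criterion, for the union $K$ of the supports of $E$ and $F$ there is a nonempty finite set $\Phi$ with $|\Phi K|<2|\Phi|$. For $U$ and $V$ supported on $\Phi$, the equation $UE=VF$ is a homogeneous linear system with more unknowns than equations. It has a nonzero solution, and by the first assertion neither $U$ nor $V$ vanishes. ∎

Let $\mathcal T$ be the set of distributions annihilated by some nonzero element of $\mathcal R$. Condition A says that $f'\notin\mathcal T$.

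**Lemma A.2.** The set $\mathcal T$ is closed under addition and under the action of $\mathcal R$. If $E\ne0$ and $E\mu\in\mathcal T$, then $\mu\in\mathcal T$.

*Proof.* Suppose that $E_1\mu_1=E_2\mu_2=0$ with $E_1,E_2\ne0$. A nonzero common left multiple of $E_1$ and $E_2$ annihilates $\mu_1+\mu_2$. For $F\ne0$, choose nonzero $U,V$ with $UF=VE_1$; then $U(F\mu_1)=0$. The last assertion holds because there are no zero divisors. ∎

**Lemma A.3.** Suppose that $UA=V\bar A$ with $U,V\ne0$, and that the top layer of $A$ is a single term with center $c_1$. Let $E\ne0$ satisfy $UE=\eta V\bar E$, where $\eta=\pm1$. Then the top layer $a(\cdot)$ of $E$ satisfies $a(2c_1-c)=\eta\,a(c)$ for all $c$.

*Proof.* By (A.1), $U$ and $V$ have the same largest width $s$, and

$$e_U(t)e^{ic_1st}=e_V(t)e^{-ic_1st},\qquad e_U(t)e_E(st)=\eta\,e_V(t)e_E(-st).$$

Eliminating $e_V$ and canceling $e_U$ gives $e_E(t)=\eta\,e^{2ic_1t}e_E(-t)$. Compare coefficients. ∎

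### A.2 Proof of Theorem 2.2

The difference of the two regression functions is a constant plus a sum of bounded functions $G_{\mathbf e}(\mathbf e^t\mathbf x)$ in pairwise nonparallel directions. Fix $\mathbf e$. Differentiate once along $\mathbf e$, and for each other direction once along a vector orthogonal to it but not to $\mathbf e$. Only the term $G_{\mathbf e}$ survives, so one of its derivatives vanishes. It is therefore a bounded polynomial, that is, a constant. Thus in each direction

$$Af'=B\tilde f', \tag{A.2}$$

where $A$ and $B$ represent the two blocks, an absent block being 0.

If $A\ne0$, then $Af'\notin\mathcal T$ by Lemma A.2. Hence $B\ne0$ and $\tilde f'\notin\mathcal T$. So $\tilde f$ satisfies Condition A, and we may exchange the two networks to see that their directions coincide. This proves (a).

Fix a block, and choose nonzero $U,V$ with $UB=V\bar B$. Reflecting (A.2) gives $\bar Af'=\bar B\tilde f'$. Therefore

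$$(UA-V\bar A)f'=(UB-V\bar B)\tilde f'=0.$$

By Condition A,

$$UA=V\bar A\quad\text{and}\quad UB=V\bar B. \tag{A.3}$$

Neither activation function appears in these equations.

By Lemma A.3, the top layer of $B$ is symmetric about $c_1$. It is a single term, so $\tilde c_1=c_1$. Put $\rho=\tilde\alpha_1/\alpha_1$, $\lambda=\tilde s_1/s_1$, and

$$B_*=\rho^{-1}B[0,\lambda^{-1}]=\sum_i(\tilde\alpha_i/\rho)[\tilde c_i,\tilde s_i/\lambda].$$

Then $UB_*=V\bar B_*$. Also, $B_*$ has the same top layer as $A$ and the same sign word as $B$.

Suppose that $B_*\ne A$, and let $s<s_1$ be the largest width at which their layers $b(\cdot)$ and $a(\cdot)$ differ. Lemma A.3, applied to $B_*-A$, gives

$$b(c_1+y)-b(c_1-y)=a(c_1+y)-a(c_1-y),\qquad y>0. \tag{A.4}$$

By separation, $a(c_1)=b(c_1)=0$, and at most one term on each side of (A.4) is nonzero. Hence the neurons of the two layers lie at the same distances from $c_1$. At each such distance, the two neurons either coincide or are mirror images with opposite output weights.

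The wider layers agree, so these two neurons occupy the same position in their sign words. The hypothesis excludes opposite weights. Thus $a=b$, a contradiction, and $B=\rho A[0,\lambda]$.

It remains to see that $\rho$ and $\lambda$ do not depend on the block. By (A.2), $f'-\rho[0,\lambda]\tilde f'\in\mathcal T$, and so $\rho^{-1}[0,\lambda^{-1}]f'-\tilde f'\in\mathcal T$. If another block gives $\rho_*$ and $\lambda_*$, then

$$(\rho^{-1}[0,\lambda^{-1}]-\rho_*^{-1}[0,\lambda_*^{-1}])f'\in\mathcal T.$$

By Lemma A.2 and Condition A, the element in parentheses is 0. ∎

### A.3 Proof of Theorem 2.4

*The networks.* Let $k=3m$, $\varphi=(1+\sqrt5)/2$, and $q=\varphi^{-1/m}$. Then $q^{2m}+q^m-1=0$.

The number $q$ has degree $2m$ over $\mathbb Q$. To see this, let $l\le m$ be the degree of $1/q$ over $\mathbb Q(\sqrt5)$. Its minimal polynomial divides $z^m-\varphi$, so its constant term is $\pm q^{-l}$. Thus $q^{-l}>1$ is a unit of $\mathbb Q(\sqrt5)$. The smallest such unit is $\varphi$, whence $l=m$.

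Let $R$ be any of the $2^{m-1}$ monic polynomials of degree $m-1$ with all coefficients $\pm1$. Write

$$R(z)(z^{2m}+z^m-1)=\sum_{j=1}^kb_jz^{k-j}.$$

Then $b_j=\pm1$ and $b_1=1$. Define $S_0=0$ and $S_j=qS_{j-1}+b_j$, so that $S_1=1$ and $S_k=0$.

For $0<j<k$ we have $S_j\ne0$. If $j\le2m$, then $S_j$ is the value at $q$ of a nonzero integer polynomial of degree less than $2m$. If $j>2m$, the same is true of $q^{k-j}S_j=-\sum_{l>j}b_lq^{k-l}$.

For $0<\kappa<\frac14$, put

$$c_j=-b_jqS_{j-1},\qquad A_R=\sum_{j=1}^kb_j\kappa^{j-1}[c_j,q^{j-1}].$$

The widths are distinct, $c_1=0$, and $c_j\ne0$ for $j>1$. So these networks are separated. Their sign words $(b_2,\ldots,b_k)$ differ, so they are pairwise inequivalent.

*An identity.* Put

$$J=[1,1]-[-1,1],\qquad Q=[0,1]-\kappa[1,q],$$

$$W_R=\sum_{j=1}^{k-1}\kappa^{j-1}([S_j,q^{j-1}]-[-S_j,q^{j-1}]).$$

We claim that

$$JA_R=QW_R. \tag{A.5}$$

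Abbreviate $[c,q^{j-1}]$ to $[c]$. Because $S_0=S_k=0$, for every $1\le j\le k$ the part of $QW_R$ at width $q^{j-1}$ is $\kappa^{j-1}$ times

$$[S_j]-[-S_j]-[1+qS_{j-1}]+[1-qS_{j-1}].$$

If $b_j=1$, the first and third terms cancel. If $b_j=-1$, the second and fourth cancel. In either case $b_j([c_j+1]-[c_j-1])$ remains, which proves (A.5).

*The activation functions.* Consider formal series with widths $1,q,q^2,\ldots$ and finitely many terms in each layer. They form a ring, which has no zero divisors by (A.1). In this ring $A_R$ is invertible by a geometric series, because its top layer is the identity $[0,1]$.

Fix one polynomial $R_0$ and set $H_R=A_R^{-1}A_{R_0}$. By (A.5), $QW_RH_R=QW_{R_0}$, and hence $W_RH_R=W_{R_0}$. Because $\bar W_R=-W_R$ for every $R$, reflection gives $W_R\bar H_R=W_{R_0}$. As $W_R\ne0$, we conclude that $\bar H_R=H_R$.

The sum of the absolute coefficients of $H_R$ at width $q^l$ is at most the coefficient of $z^l$ in

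$$\Big\{1-\sum_{j\ge1}(\kappa z)^j\Big\}^{-1}\Big\{1+\sum_{j\ge1}(\kappa z)^j\Big\}=\frac1{1-2\kappa z},$$

which is $(2\kappa)^l$. Write $H_R=\sum h_R(c,s)[c,s]$ and $\rho_R=\sum h_R(c,s)$. Then $|\rho_R-1|\le2\kappa/(1-2\kappa)<1$. Define

$$f_R(z)=\rho_R^{-1}\sum h_R(c,s)f\{(z-c)/s\}.$$

The series converges absolutely and uniformly, so $f_R$ has the limits in (1). It has the symmetry in (1) because $\bar H_R=H_R$. Moreover, $f_{R_0}=f$ and $\sup|f_R-f|=O(\kappa)$.

Since $A_RH_R=A_{R_0}$, the network $\rho_RA_R$ with activation function $f_R$ and intercept 0 has the same regression function for every $R$. Taking $\kappa$ small proves the first assertion.

Now let $f$ be logistic, so that $\frac14e^{-|z|}\le f'(z)\le e^{-|z|}$. The centers in $H_R$ are bounded by $C_0=\max_j|c_j|/(1-q)$. For $s\le1$ and $|c|\le C_0$,

$$s^{-1}f'\{(z-c)/s\}\le4e^{C_0}s^{-1}f'(z).$$

Summing over the layers gives $f_R'=\{1+O(\kappa)\}f'$ uniformly, which is positive for small $\kappa$. All derivatives of $f$ are bounded, so the layer at width $q^l$ contributes $O\{(2\kappa/q^r)^l\}$ to each of the first $r$ derivatives. This proves the second assertion. ∎

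### A.4 Proof of Proposition 2.5

Let $B$ represent the competing network. It is nonzero and has at most $k$ terms. The derivation of (A.3) did not use separation, so (A.3) holds.

For $E=\sum a(c,s)[c,s]$, define $E_n(w)=\sum a(c,s)c^ns^w/n!$. Then

$$(EF)_n(w)=\sum_{j+l=n}E_j(w+l)F_l(w),\qquad\bar E_n=(-1)^nE_n,$$

and $E\ne0$ implies that some $E_n\ne0$. Let $m$ be the first index with $(U_m,V_m)\ne(0,0)$. The terms of order $m$ in $UA=V\bar A$ give $U_m=V_m$, since $A_0\ne0$.

Suppose that $E\neq0$ and $UE=V\bar E$, and let $r$ be the first index with $E_r\ne0$. The terms of order $m+r$ show that $r$ is even. Those of order $m+r+1$ give

$$\frac{E_{r+1}(w-r)}{E_r(w-r)}=\frac{V_{m+1}(w)-U_{m+1}(w)}{2U_m(w+1)}.$$

Apply this to $A$ and to $B$. With $r$ the index for $B$, $P(w)=B_r(w-r)\ne0$, and $Q(w)=B_{r+1}(w-r)$, we obtain

$$PA_1=QA_0. \tag{A.6}$$

Both $P$ and $Q$ are combinations of the functions $\tau^w$, where $\tau$ ranges over the at most $k$ widths of $B$.

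We next replace each $s_i^w$ by an indeterminate $y_i$. Join two widths $\tau,\tau'$ of $B$ by an edge for each relation $\tau s_i=\tau's_j$ with $i\ne j$. In each component assign a new indeterminate to one vertex. Extend this along a spanning tree to Laurent monomials $M_\tau$ satisfying $M_\tau y_i=M_{\tau'}y_j$ on its edges.

Any other edge closes a cycle of length at most $k$, which equates two products of equally many, and at most $k$, of the $s_i$. By hypothesis the factors are the same. Hence $M_\tau y_i=M_{\tau'}y_j$ exactly when $\tau s_i=\tau's_j$, and (A.6) remains true as an identity of Laurent polynomials.

The linear form $A_0=\sum\alpha_iy_i$ is prime. It does not divide $A_1=\sum\alpha_ic_iy_i$, because the centers are not all equal. Therefore $P=A_0Z$ and $Q=A_1Z$ for some Laurent polynomial $Z\ne0$.

Order the monomials by a generic linear function of their exponents. If $y_i$ is the largest of $y_1,\ldots,y_k$ and $z$ is the largest monomial of $Z$, then $y_iz$ arises in only one way in the product $A_0Z$, and so it occurs in $P$. Every $i$ arises from some ordering. Hence $B$ has exactly $k$ widths, $z=z_i$ depends only on $i$, and the $M_\tau$ are the monomials $y_iz_i$.

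If $c_i\ne c_j$, choose an ordering with $y_i$ first and $y_j$ second. The largest monomial of

$$Q-c_iP=Z\sum_l\alpha_l(c_l-c_i)y_l$$

is $y_jz_i$. It must equal some $y_lz_l$, and uniqueness of the latter product gives $z_i=z_j$. Because the centers are not all equal, all the $z_i$ coincide. Reversing an ordering now shows that $Z$ has a single term.

Finally, $B$ has one term at each of its $k$ widths, so $r=0$. Thus $B_0=\rho\lambda^wA_0$ and $B_1=\rho\lambda^wA_1$ for some $\rho\neq0$ and $\lambda>0$. This means that $B=\rho A[0,\lambda]$. ∎

### A.5 Proof of Theorem 3.1

We argue by contradiction, as is customary for finite mixtures (Chen 1995). If the theorem fails, there are $g_j=(a_j,\vartheta_j,u_j)\in\mathcal G$ with

$$\delta_j:=|\vartheta_j-\vartheta_0|>j\|g_j-g_0\|_j. \tag{A.7}$$

By compactness and Helly's selection theorem, we may assume that $a_j\to a$, $\vartheta_j\to\vartheta$, $u_j\to u$ pointwise, and $(\vartheta_j-\vartheta_0)/\delta_j\to\dot\vartheta$, a unit vector. Then $g_j$ converges boundedly and almost everywhere to the function $g$ of the triple $(a,\vartheta,u)$. By (A.7), $g=g_0$.

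Since $g_0$ is not constant, $u$ is a nonzero multiple of $\tilde f-\frac12$ for some symmetric sigmoidal $\tilde f$. Condition B implies Condition A, so Theorem 2.2 and the normalization give $\vartheta=\vartheta_0$.

Let $A=\sum\alpha_i[c_i,s_i]$ represent $\vartheta_0$, and let $A^{(j)}$ represent $\vartheta_j$. We cannot assert that $u=u_0$, but $\omega=u'-u_0'$ satisfies $A\omega=0$.

Choose nonzero $U,V$ with $UA=V\bar A$, and define $L\mu=U\mu-V\bar\mu$. Then $L(A\mu)=0$ for every even $\mu$, so

$$L(g_j'-g_0')=L\{(A^{(j)}-A)u_j'\}. \tag{A.8}$$

For a smooth compactly supported $\psi$ we have $\langle L\mu,\psi\rangle=\langle\mu,\psi_*\rangle$, where $\psi_*$ is also smooth and compactly supported. Pair (A.8) with $\psi$ and divide by $\delta_j$. For large $j$, integration by parts bounds the left side by $\delta_j^{-1}\|g_j-g_0\|_j\int|\psi_*''|$, which tends to 0.

On the right side, the difference quotients of $\sum_i\alpha_i\psi_*(c_i+s_ix)$ with respect to $\vartheta$ converge uniformly in $x$ and have a common compact support. The measures $u_j'$ have bounded total variation and converge vaguely to $u'$. Passing to the limit gives

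$$L\Big(\sum_{r=0}^2F_rD_ru'\Big)=0, \tag{A.9}$$

where $D_0\mu=\mu$, $D_1\mu=-\mu'$, $D_2\mu=-(x\mu)'$, and

$$F_0=\sum\dot\alpha_i[c_i,s_i],\qquad F_1=\sum\frac{\alpha_i\dot c_i}{s_i}[c_i,s_i],\qquad F_2=\sum\frac{\alpha_i\dot s_i}{s_i}[c_i,s_i].$$

The dotted quantities are the coordinates of $\dot\vartheta$, with $\dot\alpha_1=\dot s_1=0$. The distributions $D_0u'$ and $D_2u'$ are even, and $D_1u'$ is odd. So (A.9) reads $\sum_rE_rD_ru'=0$, where

$$E_r=UF_r-(-1)^rV\bar F_r.$$

We now replace $u$ by $u_0$. Applying $D_1$ and $D_2$ to $A\omega=0$ gives

$$\sum\frac{\alpha_i}{s_i}[c_i,s_i]D_1\omega=0,\qquad AD_2\omega+\sum\frac{\alpha_ic_i}{s_i}[c_i,s_i]D_1\omega=0.$$

By Lemma A.2, all three $D_r\omega$ lie in $\mathcal T$, and hence so does $\sum_rE_rD_ru_0'$. Thus $\sum_rWE_rD_rf'=0$ for some $W\ne0$. After one integration, this is a linear relation among the functions in Condition B. Therefore $WE_r=0$, and so $E_r=0$, for $r=0,1,2$.

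Suppose that some $F_r\ne0$, and let $[c_i,s_i]$ occur in its top layer. By Lemma A.3, $[2c_1-c_i,s_i]$ occurs too. Both belong to the support of $A$, so separation forces $i=1$. This is impossible for $r=0,2$, because $\dot\alpha_1=\dot s_1=0$. For $r=1$, the lemma says that the coefficient of $[c_1,s_1]$ equals its own negative, which is also impossible. Hence all $F_r$ vanish and $\dot\vartheta=0$, a contradiction. ∎

### A.6 Proof of Theorem 3.2

The errors, arranged in the order of the inputs, are iid. By Donsker's theorem, $\sqrt nK_n(g_0)/\sigma$ converges in distribution to the maximum absolute value of Brownian motion on $[0,1]$. This proves (a).

Let $p$ be the input density, and put

$$\Delta(g)=\sup_t\Big|\int_{-\infty}^t(g-g_0)\,p\,dx\Big|.$$

The functions $(g-g_0)1_{(-\infty,t]}$, $g\in\mathcal G$, have uniformly bounded variation. Their sample means therefore differ from their expectations by at most a constant times the Kolmogorov distance between the empirical and true input distributions. Consequently

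$$\Delta(g)\le K_n(g)+K_n(g_0)+O_p(n^{-1/2})$$

uniformly over $\mathcal G$. So $\Delta$ is $O_p(n^{-1/2})$ at $\hat g$ and uniformly over $\mathcal C_n$. Integration by parts against $1/p$ gives $\|g-g_0\|_T\le C'\Delta(g)$, and (b) follows from Theorem 3.1.

By Helly's theorem, the functions in $\mathcal G$ form a relatively compact subset of $L^1(p\,dx)$. Any limit point with $\Delta=0$ equals $g_0$ in that space. Hence $\int|\hat g-g_0|\,p\,dx\to0$ in probability, and $Y_{n+1}-\hat g(x_{n+1})=\varepsilon_{n+1}+o_p(1)$. This proves (c). ∎

### A.7 Verification of Conditions A and B

It suffices to check Condition B. We compare the tails of characteristic functions, a classical device for mixtures (see Holzmann, Munk, and Gneiting 2006).

Let $h(t)$ be $\pi t/\sinh(\pi t)$, $e^{-t^2/2}$, or $e^{-|t|}$, for the logistic, normal, or Cauchy distribution. The Fourier transforms of $D_0f'$, $D_1f'$, and $D_2f'$ are $h$, $ith$, and $th'$. Differentiate a supposed nontrivial linear relation, transform it, and divide by $h(st)$, where $s$ is the smallest width present. Terms with larger widths then decay exponentially, so

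$$e_0(t)+ist\,e_1(t)+st\frac{h'(st)}{h(st)}e_2(t)\to0\qquad(t\to\infty).$$

Here the $e_r$ are sums of exponentials $e^{ict}$ with real coefficients, not all zero. A finite sum of such exponentials, even with complex coefficients, that tends to 0 vanishes identically.

In the normal case $h'(t)/h(t)=-t$, and we obtain successively $e_2=0$, $e_1=0$, and $e_0=0$. In the other two cases $h'/h$ tends to $-b$, with $b=\pi$ or $b=1$. Then $ie_1-be_2=0$. The coefficients are real, so $e_1=e_2=0$, and then $e_0=0$. Each case gives a contradiction. ∎
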